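# A Direct Proof of Convergence of the Simplicial P-Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the convergence theorem of A. Žilinskas and J. Žilinskas for the simplicial P-algorithm. For a continuous objective function, a fixed positive tolerance, and an exhaustive partitioning, the trial points are everywhere dense and the best value found tends to the global minimum. The proof rests on one inequality: the selected simplex is the largest one up to a constant factor. Exhaustiveness, which the original proof uses tacitly, cannot be omitted. Under the original bounds on the number and edge ratio of descendants, it is necessary for density in every dimension $n\ge2$.

**Keywords**—Global optimization, P-algorithm, Simplicial partitioning, Convergence.

## 1. INTRODUCTION

The choice of trial points by maximal probability of improvement goes back to Kushner [1]. Methods of this type are called P-algorithms; for their analysis in one dimension see, e.g., [2]. A. Žilinskas and J. Žilinskas [3] constructed a multidimensional version, which maintains a covering by simplices and repeatedly partitions the most promising one. The approach was continued in [4,5]. The main result of [3], its Theorem 2, states that the trial points are everywhere dense, so that the algorithm converges for every continuous objective function.

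The proof in [3] is by contradiction. It takes a ball free of trial points and builds an auxiliary refinement inside it. It then takes a limit point of the trials and compares the simplices at the two places. The comparison uses an earlier monotonicity result and the exact maximal probability for equal vertex values. An empty ball and a limit point are also the basis of the convergence proof for expected improvement in [6]. General convergence theories for partition algorithms are developed in [7,8]. A more direct argument is available for DIRECT [9], but it relies on a largest cell being divided at every iteration, which the P-algorithm need not do.

The proof below compares the selected simplex with the other simplices of the same covering. Crude bounds show that none of them is larger by more than a fixed factor, and convergence follows at once. No contradiction, limit point, auxiliary refinement, or formula for the maximal probability is needed, and no outside result is used. The ratio of the tolerance to the range of the function already plays a role in the proof in [3]. The idea of being greedy up to a constant factor is also known; see, e.g., the relaxed greedy packing of [10].

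Sections 2–4 recall the algorithm, and Section 5 contains the whole proof. Like the proof in [3], it requires that repeated partitioning makes simplices small. Section 6, on which the proof does not depend, verifies this property for the rules of [3] and shows why it must be assumed.

## 2. STATISTICAL MODEL

The problem is to minimize a continuous function $f$ over a compact set $A\subset\mathbb R^n$. Let $A_0\supseteq A$ be the union of a finite family $\mathcal C_0$ of $n$-dimensional simplices. As in [3], the algorithm is applied to a continuous extension $f_0$ of $f$ to $A_0$ such that $f_0>\min_A f$ outside $A$. Thus $\min_{A_0}f_0=\min_A f$.

Let $S$ be a simplex with vertices $\omega_0,\dots,\omega_n$, and put $\varphi_i=f_0(\omega_i)$. Its average edge length $d(S)$ satisfies

$$
d(S)\le \operatorname{diam}S\le E\,d(S),\qquad E=n(n+1)/2. \tag{1}
$$

The value at a point $x\in S$ with barycentric coordinates $\nu=(\nu_0,\dots,\nu_n)$ is modelled by a Gaussian variable with mean and standard deviation

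$$
m(x)=\sum_i\nu_i\varphi_i,\qquad s(x)=\sigma_0\,d(S)\sqrt{Q(\nu)},\qquad Q(\nu)=\sum_{i<j}\nu_i\nu_j, \tag{2}
$$

where $\sigma_0>0$. This is the model of [3] in barycentric form. Indeed, the variance there is $\sigma_0^2d(S)^2(D^2-\rho^2)/2$. Here $D^2=n/(n+1)$ is the squared circumradius of a regular reference simplex with edge $\sqrt2$, and $\rho^2=\sum\nu_i^2-1/(n+1)$ is the squared distance from its center to the image of $x$. Hence $(D^2-\rho^2)/2=Q(\nu)$.

We always have $Q\le1/2$. Call a point *central* if $Q\ge1/4$. The barycenter and the midpoints of the edges are central.

## 3. SELECTION

Let $\mathcal C_k$ be the covering at iteration $k=0,1,\dots$. The trial points are the vertices of all simplices produced so far, and $y_{0k}$ is the least value of $f_0$ at these points. For a fixed tolerance $\varepsilon>0$, put $z_k=y_{0k}-\varepsilon$. The probability of improvement at $x\in S$ is

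$$
\Pi\left(-\frac{m(x)-z_k}{s(x)}\right), \tag{3}
$$

where $\Pi$ is the standard normal distribution function. At the vertices the probability is zero.

The criterion $P_k(S)$ is the maximum of (3) over $S$. For any simplex and iteration, we also allow it to be replaced by the value of (3) at a central point. The algorithm selects a simplex $S_k\in\mathcal C_k$ with the largest criterion, ties being broken arbitrarily.

**REMARK 1.** The second option includes the rough criterion of [3, Remark 1], which is used when the stationary point of (3) falls outside the simplex. That criterion is evaluated at a point with $\rho^2=1/(n(n+1))$, so $Q=(n-1)/(2n)\ge1/4$ for $n\ge2$. For $n=1$ it never arises, because (3) vanishes at both endpoints and has an interior maximum.

## 4. SIMPLICIAL PARTITIONING

To obtain $\mathcal C_{k+1}$, the simplex $S_k$ is replaced by its *descendants*. These are finitely many $n$-dimensional simplices with disjoint interiors and union $S_k$. The initial simplices have generation $0$, and the descendants of a simplex of generation $r$ have generation $r+1$. Every generation is therefore finite.

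The partitioning in a run of the algorithm is called *exhaustive* (cf. [11]) if, for every $\delta>0$, all simplices of sufficiently high generation have $d(S)<\delta$. By (1), this holds whenever breadth-first application of the partitioning rule makes the average edge lengths arbitrarily small. The proof in [3] uses that property to construct its auxiliary refinement.

The explicit assumption of [3] is the following.

**(B)** Each partitioning gives at most $M$ descendants, and the ratio of the longest to the shortest edge of every simplex is at most $\Gamma$.

The theorem below does not need (B).

## 5. CONVERGENCE

**THEOREM 1.** *Let $f_0$ be a continuous extension as in Section 2, let $\varepsilon>0$ be fixed, and let the partitioning be exhaustive. Then the largest diameter in $\mathcal C_k$ tends to zero, the trial points are everywhere dense in $A_0$, and*

$$
\lim_{k\to\infty}y_{0k}=\min_{x\in A}f(x).
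$$

**PROOF.** Put $R=\max f_0-\min f_0$. Since $m(x)$ is an average of observed values, $\varepsilon\le m(x)-z_k\le R+\varepsilon$. By (2), $s(x)\le\sigma_0d(S)$ on all of a simplex $S$, and $s(x)\ge\sigma_0d(S)/2$ at its central points. Therefore, for every $T\in\mathcal C_k$,

$$
\Pi\left(-\frac{2(R+\varepsilon)}{\sigma_0\,d(T)}\right)\le P_k(T)\le P_k(S_k)\le\Pi\left(-\frac{\varepsilon}{\sigma_0\,d(S_k)}\right).
$$

As $\Pi$ is strictly increasing,

$$
\max_{T\in\mathcal C_k}d(T)\le 2\left(1+\frac R\varepsilon\right)d(S_k). \tag{4}
$$

Each generation is finite and no simplex is selected twice. Hence the generation of $S_k$ tends to infinity, and $d(S_k)\to0$ by exhaustiveness. By (4) and (1), the largest diameter in $\mathcal C_k$ tends to zero. These simplices cover $A_0$ and their vertices are trial points, so the trial points are dense. By continuity, $y_{0k}\to\min_{A_0}f_0=\min_Af$. ∎

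**REMARK 2.** Inequality (4) holds at every iteration for any partitioning, exhaustive or not. It does not involve $\sigma_0$, so this parameter may be replaced by a new positive estimate at each iteration.

## 6. EXAMPLES

We first check that the rules considered in [3] are exhaustive. For bisection of the longest edge this is a theorem of Kearfott [12], who obtains a sharper bound; see also [11]. The familiar argument of counting long edges treats the rules together.

**PROPOSITION 1.** *The partitioning is exhaustive if there is a constant $\Gamma\ge1$ such that, whenever a simplex $S$ is partitioned,*

1. *some longest edge of $S$ is an edge of no descendant, and*
2. *each new vertex is a central point of a face of $S$ whose edges all have length at least $(\operatorname{diam}S)/\Gamma$.*

**PROOF.** Put $q=(1-1/(4\Gamma^2))^{1/2}<1$. For a new vertex $u=\sum\nu_i\omega_i$ and any $x\in S$,

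$$
\|x-u\|^2=\sum_i\nu_i\|x-\omega_i\|^2-\sum_{i<j}\nu_i\nu_j\|\omega_i-\omega_j\|^2\le q^2(\operatorname{diam}S)^2 .
$$

Fix a simplex of diameter $L$, and call an edge long if its length exceeds $qL$. Along a line of descent from this simplex no long edge is created. While long edges remain, each partitioning removes at least one. After $E$ generations the diameter is therefore at most $qL$, and repeating the argument proves the claim. ∎

**EXAMPLE 1.** Bisection of the longest edge satisfies Proposition 1 with $\Gamma=1$, the face being the bisected edge. Theorem 1 thus applies to this rule in every dimension. This is so although (B) can fail for it: for suitable tetrahedra and choices among tied edges, the edge ratio is unbounded [13].

**EXAMPLE 2.** The semiregular partitioning of [3] cuts off the $n+1$ half-sized corner simplices and divides the remainder using the edge midpoints. For $n=2$ it is the cloning of a triangle into four similar ones. No edge of the parent survives, so under (B) Proposition 1 applies. It still applies if barycenters are used as additional vertices.

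**EXAMPLE 3.** Assumption (B) alone does not ensure convergence. Let $a=(0,0)$ and $b=(3,0)$. Let $c_k=(1,4^{-k})$ for even $k$ and $c_k=(2,4^{-k})$ for odd $k$. Denote the triangle $abc_k$ by $T_k$, and take $A=A_0=T_0$ and $\mathcal C_0=\{T_0\}$.

The point $c_{k+1}$ is interior to $T_k$. Partition $T_k$ into $T_{k+1}$ and the side triangles $ac_kc_{k+1}$ and $bc_kc_{k+1}$. All these edges have lengths between $1$ and $3$. Any other triangle, if selected, is to be cloned into four similar ones. Thus (B) holds.

Take $f(x)=-\sin^2(\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate. This function vanishes at $a$, $b$, and all $c_k$, so the maximal probability ranks the triangles by perimeter. Every $T_k$ has perimeter greater than $6$. Adding horizontal and vertical projections shows that the side triangles have perimeter at most $4+2\cdot4^{-k}\le6$. Hence $S_k=T_k$ and $y_{0k}=0$ for all $k$, whereas $\min_Af=-1$.

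So the statement in [3] has to be read with the shrinking property used in its proof. The last result shows that, for $n\ge2$, Theorem 1 covers every run satisfying (B) in which that statement is true. For $n=1$ and nonoverlapping initial intervals this is evident, since the intervals of $\mathcal C_k$ have no trial points in their interiors.

**PROPOSITION 2.** *Let $n\ge2$ and let (B) hold. If the trial points of a run are dense in $A_0$, then the partitioning in this run is exhaustive.*

**PROOF.** It suffices to show that $\inf_kd(S_k)=0$. Indeed, (4) then gives coverings $\mathcal C_k$ with arbitrarily small diameters, and each simplex of generation at least $k$ lies in a member of $\mathcal C_k$. Suppose instead that $d(S_k)\ge\delta>0$ for all $k$.

Let $v$ be a point of $A_0$ farthest from the origin, and put $\ell(x)=2\langle v,v-x\rangle$. Then $\|x-v\|^2\le\ell(x)$ on $A_0$. If two vertices of a simplex satisfy $\ell\le t$, then by (B) its diameter is at most $2\Gamma\sqrt t$. Consequently, on this whole simplex,

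$$
\ell\le\psi(t):=t+4\Gamma\|v\|\sqrt t .
$$

Put $N=M(n+1)+1$. Choose $t_N>0$ so small that $2\Gamma\sqrt{t_N}<\delta$ and $\ell>t_N$ at all initial vertices other than $v$. Then choose successively positive $t_{N-1},\dots,t_0$ with $\psi(t_j)\le t_{j+1}$.

By density, there is a first partitioning that produces a trial point $u\ne v$ with $\ell(u)\le t_0$. The partitioned simplex $S$ has a vertex with $\ell\le t_0$, and this vertex must be $v$. Its other vertices satisfy $\ell>t_N$, because $\operatorname{diam}S\ge\delta$.

The descendants of $S$ have fewer than $N$ vertices in total. Hence some interval $(t_j,t_{j+1}]$ contains no value of $\ell$ at these vertices. Call a vertex low if $\ell\le t_j$ there. Since $\psi(t_j)\le t_{j+1}$, a descendant with two low vertices has only low vertices. For $t_j<t<t_{j+1}$, computing the volume of $S\cap\{\ell\le t\}$ in two ways gives

$$
\beta\,t^n=V+\sum_i\beta_i\,(t-\alpha_i)^n. \tag{5}
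$$

Here $V$ is the total volume of the descendants with only low vertices. The sum runs over the descendants with exactly one low vertex, $\alpha_i\ge0$ is the value of $\ell$ at that vertex, and $\beta,\beta_i>0$ do not depend on $t$.

Equality (5) holds on an interval, so it is an identity of polynomials. As $n\ge2$, the coefficient of $t^{n-1}$ shows that all $\alpha_i=0$. The constant term then gives $V=0$. Thus $\ell=0$ at every low vertex, so every low vertex equals $v$. But $u$ is a low vertex different from $v$, a contradiction. ∎

## 7. CONCLUSIONS

For a continuous objective function and a fixed tolerance, the simplicial P-algorithm always partitions a simplex whose average edge length is within the factor $2(1+R/\varepsilon)$ of the largest. With an exhaustive partitioning, this alone yields the convergence theorem of [3], for both the exact and the rough selection criterion. Bounds on the number and edge ratio of descendants are not needed in the proof, and they cannot replace exhaustiveness.
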